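# Design-Dependent Limits of Causal Repair: Random Sample Sizes Double the Assessment Exponent and Adaptive Ones Quadruple It

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Liu and Xie (2026) study a causal repair learned to mean squared error $\eta$ from at most $k$ diagnostics. They show that its realized gain can be assessed with error exponent $2k\eta/U$ until auxiliary precision is reached, and that adaptive sampling cannot raise this exponent. They leave open budgets that hold only in expectation.

We show that under such budgets the optimal coefficient is $2$ for deterministic designs, $4$ for designs randomized without looking at any data, and $8$ for adaptive designs. The uniform law on $[0,2k]$ is the only asymptotically optimal data-independent sample size. For adaptive designs, the minimax risk above auxiliary precision is $(32+o(1))\eta^2\exp\{-8kU\eta/(U+\eta)^2\}$.

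Gains persist under a hard cap once $d\ge2$ repairs share it. The three optimal coefficients are then $2$, $4$ and $2d^2/\lfloor(d+1)^2/4\rfloor$. All constructions work with unknown nuisance parameters, and all lower bounds cover every feasible learner.

## 1 Introduction

A diagnostic spent on a repair that is later withheld does nothing for its assessment. Suppose that auxiliary data reveal the size of a predictor's causal error, while costly diagnostics reveal its sign. The realized gain of a repair is easy to assess if the sign is nearly certain. It is also easy to assess if no repair is made. A good design should therefore spend heavily on some occasions and little on others.

Cheng, Liu and Xie (2026), cited below as CLX, introduced this problem and found its leading-log frontier. Their simulation theorem shows that no adaptive policy improves the frontier when a single repair has at most $k$ diagnostics on every path. Under that constraint, a diagnostic saved on one path cannot be used on another. We ask: *how far does the frontier move when saved diagnostics can be spent elsewhere?*

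We answer this for two forms of saving. In the first, the budget holds in expectation, a case CLX explicitly leave outside their results. In the second, several copies of their experiment share one hard cap. Our first theorem gives the sharp exponent for deterministic, randomized and adaptive designs under both constraints.

Two further theorems go beyond the logarithmic scale. For randomized designs we determine the risk up to a constant factor and show that the optimal limiting sample-size law is unique. For adaptive designs with an expected budget we determine the risk up to a factor $1+o(1)$ above auxiliary precision. With polynomial auxiliary budgets, both results locate the critical value of $k\eta$ to within $O(1)$. The window CLX obtain for their class has unbounded width.

## 2 Experiment, designs, and budgets

**One stratum.** We keep the experiment of CLX. The parameter $(c,h,\tau,\zeta)$ satisfies
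$$|c|\le C_0,\qquad |h|\le R,\qquad \tau\in[L,U],\qquad 0\le\zeta\le\Delta\le\tfrac12,$$
with known bounds and $0<L<U$. Put
$$\theta=c+h,\qquad H=h^2,\qquad V=\tau+H+\zeta,\qquad V_*=U+R^2+\tfrac12 .$$
There are three sources of data, each with fresh noise:

- an observational sample $O$ of $m$ pairs, with $Z\sim N(0,1)$ and $Y\mid Z\sim N(cZ,\tau)$;
- at most $n$ cheap responses $N(0,V)$;
- diagnostics $D\sim N(x\theta,V)$ at chosen assignments $|x|\le1$.

A given reference $b=b(O)$ satisfies $|b|\le B$ and $\mathbb E(b-c)^2\le A_{\rm ref}/m$ uniformly.

**Several strata.** Fix $d\ge1$ and take $d$ independent copies with unrelated parameters, collected in $q$. Repairs $a_1,\dots,a_d$ are evaluated on a uniformly chosen stratum, so their realized gain is
$$G=\frac1d\sum_iG_i,\qquad G_i=(\theta_i-b_i)^2-(\theta_i-a_i)^2 .$$
A *pipeline* consists of a design, a learner $(a_i)$ and a report $g$. The learner and the report may use all data and all random seeds. The pipeline is *feasible* if
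$$\sup_q\frac1d\sum_i\mathbb E_q(a_i-\theta_i)^2\le\eta .$$
Its risk is $\rho=\sup_q\mathbb E_q(g-G)^2$. For $d=1$ these are the criteria of CLX.

**Design classes.** Let $T_i$ be the number of diagnostics taken in stratum $i$.

- A *deterministic* design fixes counts and assignments in advance.
- A *randomized* design draws them independently of all data.
- An *adaptive* design may use all earlier data, including $O$ and the cheap responses.

A *hard budget* requires $\sum_iT_i\le dk$ on every path. A *mean budget* requires $\mathbb E_q\sum_iT_i\le dk$ for every $q$. We write $\mathcal R$ for the infimum of $\rho$ over feasible pipelines in the class under discussion.

**Regime.** Put
$$E=\Delta^2+\frac1{n+k}+\frac1m,\qquad \ell=\log\frac1{k^2E},\qquad z=k\eta .$$
As in the frontier theorem of CLX, we assume throughout that $k^2E\to0$, $\eta\to0$ and $z\to\infty$. Constants depend only on $d$ and the fixed bounds unless a subscript says otherwise. Inequalities involving limits are asserted for large $k$.

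## 3 A sharp frontier for each design class

**Theorem 1 (Design-dependent frontier).** Let $J_d=\lfloor(d+1)^2/4\rfloor$. In every class,
$$\frac{\log(1/(k^2\mathcal R))}{\min\{\ell,\gamma z/U\}}\longrightarrow1,$$
where $\gamma$ is given by the following table.

| Design | Hard budget, $d=1$ | Hard budget, $d\ge2$ | Mean budget, $d\ge1$ |
|---|:-:|:-:|:-:|
| Deterministic | $2$ | $2$ | $2$ |
| Randomized | $2$ | $4$ | $4$ |
| Adaptive | $2$ | $2d^2/J_d$ | $8$ |

The column for a hard budget with $d=1$ is the theorem of CLX. A second stratum already doubles the coefficient, with no adaptation and no relaxation of the cap. The adaptive hard-budget coefficients for $d=2,3,4$ are $4$, $9/2$ and $16/3$, and they tend to $8$ as $d$ grows.

**Theorem 2 (Randomized designs).** Consider randomized designs under a mean budget, or under a hard budget with $d\ge2$.

(a) If $\min(z,\ell)=O(\sqrt k)$, then
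$$\mathcal R\asymp E+k^{-2}\,z\,e^{-4z/U}.$$

(b) If a sequence of feasible pipelines has risk at most $k^{-2}e^{-(4-o(1))z/U}$, then each $T_i/k$ converges in law to the uniform distribution on $[0,2]$.

For one stratum, a count drawn uniformly from about $[0,2k]$ thus has the same leading exponent as always taking $2k$ diagnostics.

**Theorem 3 (Adaptive designs with a mean budget).** Put
$$\lambda=\frac{8kU\eta}{(U+\eta)^2},\qquad S=\frac{32}{d}\,\eta^2e^{-\lambda}.$$
Then $\mathcal R\asymp E+S$, and $\mathcal R/S\to1$ whenever $E=o(S)$. The upper bounds hold for rules that never take more than $5k$ diagnostics in a stratum.

**Critical allowances.** Suppose that $\ell=O(\sqrt k)$, which includes all polynomial auxiliary budgets. Comparing the two terms in each risk formula shows that $\mathcal R=O(E)$ holds exactly when
$$z\ge\tfrac U4(\ell+\log\ell)-O(1)\quad\text{in Theorem 2},\qquad z\ge\tfrac U8(\ell+2\log\ell)-O(1)\quad\text{in Theorem 3}.$$

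The classes can differ by powers of $k$. Take $d=1$, $\Delta=0$, $m=n=k^3$ and $z=(U/8)\log k$. The minimax risks are then as follows.

| Class | Minimax risk |
|---|---|
| Hard budget, any design | $k^{-9/4+o(1)}$ |
| Mean budget, randomized | of order $k^{-5/2}\log k$ |
| Mean budget, adaptive | $(U^2/2+o(1))\,k^{-3}\log^2k$ |

## 4 Spending unevenly: constructions and proof mechanism

In each stratum, let $\hat c$ be the least-squares coefficient clipped to $[-C_0,C_0]$. Let $\hat\tau$ be the unbiased residual variance of the unclipped fit, and let $\hat V$ be the mean square of the $n$ cheap responses. As in CLX, we estimate $H$ by
$$Q=\operatorname{clip}(\hat V-\hat\tau,0,R^2).$$

All our diagnostics use $x=1$. Write $X_j=\sum_{l\le j}(D_l-\hat c)$. A stratum either *abstains*, with $a=b$, or *repairs*, with $a=\hat c+\operatorname{sign}(X_T)\sqrt Q$. It abstains unless the algorithm says otherwise. The report is always
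$$g=\frac1d\sum_i(a_i-b_i)^2 .$$
For a level $t$, define the boundary
$$t(Q)=t+3\log\frac{Q}{2\eta},\qquad \beta(Q)=\frac{(U+Q)\,t(Q)}{2\sqrt Q}.$$

> **Algorithm 1 (Uniform counts).** The constants $C_1,C_2$ are fixed in Appendix B.3.
>
> 1. Set $T_0=2\lceil C_1(z+1/\eta)\rceil$, $K=k-T_0$ and $t=4K\eta/U-C_2$.
> 2. Draw each $N_i$ uniformly from $\{0,\dots,2K\}$. If $d\ge2$, couple the draws so that $\sum_iN_i=dK$.
> 3. Take $T_i=T_0+N_i$ diagnostics in stratum $i$.
> 4. Repair if $Q\ge\eta/2$ and $|X_T|\ge\beta(Q)$.

> **Algorithm 2 (Random start, sequential stop).** Fix $\epsilon>0$ and treat the strata independently.
>
> 1. Set $\eta_0=(1-z^{-3/2})\eta$ and $t=\lambda-\epsilon$.
> 2. Start sampling with probability $p(Q)=(1-\eta_0/Q)_+$, where $p(0)=0$.
> 3. Stop and repair when $|X_j|\ge\beta(Q)$ first occurs. Abstain if it has not occurred by $j=5k$.

> **Algorithm 3 (Triage).** Fix $\epsilon\in(0,1/4)$.
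>
> 1. Sort the strata by increasing $Q_i$. Drop the longest initial segment whose $Q_i$ sum to at most $(1-\epsilon)d\eta$.
> 2. Divide the $dk$ diagnostics equally among the remaining strata, rounding down.
> 3. Repair a remaining stratum if $|X_T|\ge(1-\epsilon)T\sqrt Q$.

**Where do 2, 4 and 8 come from?** The following account is heuristic; the proofs are in the appendices. Making a wrong repair as rare as $e^{-t}$ takes about $Ut/(2H)$ diagnostics. Feasibility permits abstention with probability $y=\eta/H$. Measured in units of $Ut/(2\eta)$, the count must therefore reach $y$ with probability $1-y$.

- A deterministic count must serve every $y<1$, so it costs $1$.
- A data-independent law must meet all these requirements at once, so it costs $\int_0^1(1-y)\,dy=1/2$. The uniform law meets each one with equality.
- An adaptive design learns $y$ first, so it costs at most $\max_y y(1-y)=1/4$.

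Under a shared hard cap, the fraction of sampled strata must be rounded up to a multiple of $1/d$. This changes the last cost to $\max_j j(d+1-j)/d^2=J_d/d^2$.

**Why can no other learner do better?** Adding the learning loss to a multiple of the posterior variance of the gain gives a quadratic in the repair. Minimizing it at each transcript eliminates the learner. The result, Lemma 5, constrains only the law of the posterior log odds. Every exponent above follows from the restrictions that a design class places on that law.

## 5 Scope and interpretation

**What is averaged?** The learning guarantee averages over the design's randomness, as the criterion of CLX does for randomized policies. It need not hold conditionally on a small realized count. It also does not guarantee a positive realized gain.

**What remains undetermined?** We do not find the constant multiplying $E$ or the multiplicative constant in Theorem 2. For adaptive designs under a hard budget we find only the leading exponent. The number of strata is fixed, and the intervention geometry is known in each stratum.

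## 6 Relation to prior work

**Assessing a learned rule.** Loss estimation is studied by Fourdrinier and Wells (2012) and Cai and Guo (2018). The closest work is CLX. We take from it the model, the variance-difference estimate of $H$, the diagnostic gate, the use of posterior variance under a sign prior, and the three perturbations in Lemma 4. The coefficients above $2$ and Theorems 2 and 3 are new.

**Sequential tests and rejection.** For two Gaussian means and small symmetric errors, Wald's (1945) test needs a quarter of the fixed sample size. Doerks, Ekström and Wang (2026) give sharp bounds on this efficiency, and Li and Tan (2020) give second-order expansions for sequential tests. A reject option produces a related gain (Lalitha and Javidi, 2016; Ndaoud, Radchenko and Rava, 2024).

The gate of CLX already collects this classical factor of four. Ours is an additional factor, which arises from $\max_y y(1-y)$. The device of stopping at time zero with positive probability is familiar from variable-length coding (Polyanskiy, Poor and Verdú, 2011).

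**Random sample sizes.** Cohen (1958), building on Kruskal, Raiffa, Hodges and Lehmann, studies improvements obtained by choosing the sample size by chance. Uniform marginals on zero to twice the mean are classical in Colonel Blotto and Lotto games (Gross and Wagner, 1950; Hart, 2008). The constant-sum coupling in Algorithm 1 is a standard construction of that kind. Theorem 2 shows that gain assessment forces the same marginal law.

## 7 Conclusion

The coefficient $2/U$ is the limit for one repair under a hard cap, and for deterministic designs in general. When diagnostics can be moved between paths or between repairs, randomization doubles it and adaptation multiplies it by up to four. The lower bounds show that neither factor can be increased.

## A Lower bounds for every feasible learner

Lemmas 4–6 are proved for adaptive designs with a mean budget. That class contains all the others.

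### A.1 The auxiliary floor

**Lemma 4.** Every feasible pipeline has $\rho\gtrsim E$.

*Proof.* Let $q_0$ have $c=0$, $h=R/2$, $\tau=(L+U)/2$ and $\zeta=\Delta$ in every stratum. Form $q_1$ by raising $H_1$ by $\delta=\varepsilon\sqrt E$, keeping $h_1>0$, where $\varepsilon\le1/2$. Select a term of $E$ that is at least $E/3$.

- If it is $\Delta^2$, also lower $\zeta_1$ by $\delta$.
- If it is $1/m$, also lower $\tau_1$ by $\delta$.
- If it is $1/(n+k)$, change nothing else.

In the first two cases $V_1$ is unchanged. The chain rule for relative entropy involves only expected sample counts. It bounds $\mathrm{KL}(P_{q_0},P_{q_1})$ by $C\delta^2$ times $dk$, $m+dk$ and $n+dk$ in the three cases. Each bound is at most $C'\varepsilon^2$. Fix $\varepsilon$ so that the total variation distance is at most $1/4$.

Since $\eta\to0$ and $m\to\infty$, Markov's inequality gives $P_{q_0}(|a_1-b_1|\ge R/4)\ge3/4$. On this event the two gains at a common transcript differ by at least $\delta/(4d)$. Integrating over the overlap of the two laws gives
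$$\rho\ge\tfrac14\Big(\frac{\delta}{4d}\Big)^2\Big(\tfrac34-\tfrac14\Big).\qquad\square$$

### A.2 An inequality that removes the learner

Fix $H_1,\dots,H_d\in(0,R^2]$. Take $c_i=\zeta_i=0$, $\tau_i=U$ and $h_i=\sigma_i\sqrt{H_i}$, where the $\sigma_i$ are independent uniform signs. In the rest of this appendix, probabilities include this prior. Summing over the diagnostics in stratum $i$, put
$$\Lambda_i=\frac{2\sqrt{H_i}}{U+H_i}\sum_jx_{ij}D_{ij},\qquad I_i=\frac{2H_i}{U+H_i}\sum_jx_{ij}^2\le\frac{2H_iT_i}{U+H_i}.$$

As a function of the signs, the likelihood is proportional to $\prod_ie^{\sigma_i\Lambda_i/2}$. Given the transcript, the signs are therefore independent with means $w_i=\tanh(\Lambda_i/2)$.

The variable $M_i=\sigma_i\Lambda_i-I_i$ is a stopped sum of conditionally centered Gaussian increments, and the stopping time is integrable. Wald's identities give $\mathbb EM_i=0$ and
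$$\mathbb EM_i^2=2\,\mathbb EI_i,\qquad \mathbb E[\Lambda_iw_i]=\mathbb E[\sigma_i\Lambda_i]=\mathbb EI_i. \tag{1}$$

Define $\bar\eta=(\sqrt\eta+\sqrt{A_{\rm ref}/m})^2$. Since $k^2/m\to0$, we have $k\bar\eta=z+o(1)$. Also define
$$\Psi_t(\Lambda)=\frac{2\cosh\Lambda-2}{2\cosh\Lambda+2+e^t}\le\min\{1,e^{|\Lambda|-t}\}.$$

**Lemma 5.** For every feasible pipeline and every real $t$,
$$\frac1d\sum_iH_i\{1-\mathbb E\Psi_t(\Lambda_i)\}\le\bar\eta+\frac{d\,e^t\rho}{16\min_iH_i}. \tag{2}$$

*Proof.* Put $\alpha_i=(a_i-b_i)/\sqrt{H_i}$. Feasibility, the reference bound and Minkowski's inequality give
$$\frac1d\sum_iH_i\,\mathbb E(1-2\alpha_iw_i+\alpha_i^2)=\frac1d\sum_i\mathbb E(a_i-b_i-h_i)^2\le\bar\eta .$$
At each transcript, the posterior squared error of $g$ is at least the posterior variance of $G$. Each $G_i$ is affine in $\theta_i$ with slope $2(a_i-b_i)$, so
$$\rho\ge\frac4{d^2}\sum_iH_i^2\,\mathbb E[\alpha_i^2(1-w_i^2)].$$
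For $w=\tanh(\Lambda/2)$,
$$\min_\alpha\Big\{1-2\alpha w+\alpha^2+\tfrac{e^t}4\alpha^2(1-w^2)\Big\}=1-\frac{w^2}{1+e^t(1-w^2)/4}=1-\Psi_t(\Lambda).$$
Apply this in stratum $i$, multiply by $H_i/d$, take expectations and sum. $\square$

### A.3 Leading exponents and uniqueness of the uniform law

**Lemma 6.** Suppose that feasible pipelines satisfy $\rho\le k^{-2}e^{-\gamma z/U}$ along a subsequence, for some fixed $\gamma>0$. Let $0<\gamma'<\gamma$. Take $H_i=u_i\eta$, where the $u_i$ stay in a compact subset of $(0,\infty)$. Along that subsequence,
$$\limsup\frac1d\sum_iu_i\Pr\Big(T_i\le\frac{\gamma'k}{2u_i}\Big)\le1. \tag{3}$$

*Proof.* Take $t=\gamma z/U$. The right side of (2) is $\eta(1+o(1))$. By (1), $\mathbb EM_i^2=O(z)$, so $|M_i|\le z^{3/4}$ with probability tending to one. If this holds and the event in (3) occurs, then $I_i\le\gamma'z/U$ and
$$\Psi_t(\Lambda_i)\le\exp\{-(\gamma-\gamma')z/U+z^{3/4}\}\to0 .$$
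Dividing (2) by $\eta$ proves the claim. $\square$

We now bound any such $\gamma$ in each class.

**Deterministic designs.** Take $u_i=\gamma'/\{2(T_i/k+\epsilon)\}$ with $\epsilon>0$. Every event in (3) is certain. The inequality between arithmetic and harmonic means gives $d^{-1}\sum_iu_i\ge\gamma'/\{2(1+\epsilon)\}$. Letting $\epsilon\downarrow0$ and $\gamma'\uparrow\gamma$ yields $\gamma\le2$.

**Adaptive designs with a hard budget.** Let $j=\lceil d/2\rceil$, so that $j(d+1-j)=J_d$. On every path, at least $j$ strata have $T_i\le dk/(d+1-j)$, since otherwise the cap is exceeded. Take every $u_i$ equal to $\gamma'(d+1-j)/(2d)$. Then (3) gives $\gamma'J_d/(2d^2)\le1$, and hence $\gamma\le2d^2/J_d$. For $d=1$ this bound equals $2$ and also covers randomized designs.

**Randomized designs.** The law of $T_i$ does not depend on the $H_i$, and the budget makes $T_i/k$ tight. Pass to a further subsequence along which each $T_i/k$ converges in law to some $\Gamma_i$. Put
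$$\kappa_i=\sup_{v>0}\frac{\Pr(\Gamma_i<v)}{v}>0 .$$
Use (3) with $u_i=\gamma'/(2v_i)$ for arbitrary fixed $v_i>0$, and apply the portmanteau theorem. Taking suprema over the $v_i$ and letting $\gamma'\uparrow\gamma$ gives $d^{-1}\sum_i\kappa_i\le2/\gamma$. By Fatou's lemma and the budget,
$$1\ge\frac1d\sum_i\mathbb E\Gamma_i\ge\frac1d\sum_i\int_0^\infty(1-\kappa_iv)_+\,dv=\frac1d\sum_i\frac1{2\kappa_i}\ge\frac\gamma4. \tag{4}$$
Thus $\gamma\le4$.

Under the hypothesis of Theorem 2(b), this argument applies to every $\gamma<4$. Hence $d^{-1}\sum_i\kappa_i\le1/2$, and (4) holds with $\gamma=4$ and equality throughout. Equality forces $\kappa_i=1/2$ and $\Pr(\Gamma_i\ge v)=(1-v/2)_+$. Every subsequential limit is therefore uniform on $[0,2]$, which proves Theorem 2(b).

### A.4 The polynomial factor for randomized designs

Take every $H_i$ equal to $\bar\eta/y$, where $y\in[y_0,1]$ and $y_0=\bar\eta/R^2$. Inequality (2) becomes
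$$1-y\le\frac1d\sum_i\mathbb E\Psi_t(\Lambda_i)+\frac{d\,e^t\rho\,y^2}{16\bar\eta^2}. \tag{5}$$
We integrate it over $y$.

Given the design, $\sigma_i\Lambda_i\sim N(I_i,2I_i)$. Moreover $I_i\le\bar I_i/y$, where $\bar I_i=2\bar\eta T_i/U$. For $v>0$ and standard normal $Z$, put
$$F(s,v)=\Pr(s+\sqrt{2s}\,Z\ge v).$$
This event is equivalent to $s^{-1/2}\le(\sqrt2Z+\sqrt{2Z^2+4v})/(2v)$. So $F$ increases in $s$, and
$$\int_0^\infty F(\bar I_i/y,v)\,dy=\bar I_i\,\frac{\mathbb E(\sqrt2Z+\sqrt{2Z^2+4v})^2}{4v^2}=\bar I_i\Big(\frac1v+\frac1{v^2}\Big). \tag{6}$$

Let $t>0$. We have $\Psi_t(\Lambda_i)\le\min\{1,e^{\sigma_i\Lambda_i-t}\}+e^{-\sigma_i\Lambda_i-t}$, and the last term has conditional mean $e^{-t}$. The minimum is the probability that an independent standard exponential variable $\xi$ exceeds $t-\sigma_i\Lambda_i$. Hence
$$\mathbb E[\Psi_t(\Lambda_i)\mid\text{design}]\le2e^{-t/2}+\mathbb E_\xi\big[\mathbf 1_{\{\xi\le t/2\}}F(\bar I_i/y,t-\xi)\big].$$
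For $v=t-\xi\ge t/2$ we have $1/v+1/v^2\le1/t+(2\xi+4)/t^2$. Integrating (5) over $[y_0,1]$ and using (6) and the budget gives
$$\frac{(1-y_0)^2}2\le\frac{2k\bar\eta}U\cdot\frac{t+6}{t^2}+2e^{-t/2}+\frac{d\,e^t\rho}{48\bar\eta^2}.$$

Choose $t=8+4k\bar\eta/\{U(1-y_0)^2\}$. Since $(t-8)(t+6)\le t^2-2t$, the first term on the right is at most $1-2/t$ times the left side. Therefore $\rho\gtrsim\eta^2e^{-t}/t$. As $t=4z/U+O(1+z\eta)$,
$$\rho\gtrsim k^{-2}z\,e^{-4z/U-Cz\eta}. \tag{7}$$

### A.5 The exact constant for adaptive designs

For large $s$, set $e^t=e^{s-1}/(s-\sqrt s)$. We claim that
$$\Psi_t(\Lambda)\le\frac{\Lambda\tanh(\Lambda/2)}s\qquad\text{for all }\Lambda. \tag{8}$$
By symmetry take $\Lambda>0$. Since
$$\frac{\Psi_t(\Lambda)}{\tanh(\Lambda/2)}=\frac{2\sinh\Lambda}{2\cosh\Lambda+2+e^t},$$
it suffices to show that $2(s-\Lambda)\sinh\Lambda\le\Lambda e^t$.

- If $\Lambda\ge s-\sqrt s$, the left side is at most $(s-\Lambda)_+e^\Lambda\le e^{s-1}\le\Lambda e^t$.
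- Otherwise it is at most $2s\Lambda e^{s-\sqrt s}$, which is below $\Lambda e^t$ for large $s$.

This proves (8).

Now take every $H_i$ equal to $H=2U\bar\eta/(U-\bar\eta)$, and put
$$p=1-\frac{\bar\eta}H=\frac{U+\bar\eta}{2U},\qquad \bar\lambda=\frac{8kU\bar\eta}{(U+\bar\eta)^2}=\lambda+o(1).$$
The budget gives $d^{-1}\sum_i\mathbb EI_i\le2kH/(U+H)=p\bar\lambda$. Combining (1), (2) and (8), we obtain
$$p\Big(1-\frac{\bar\lambda}s\Big)\le\frac{d\,e^t\rho}{16H^2}.$$
The choice $s=\bar\lambda+1$ yields
$$\rho\ge\frac{16H^2p}d\,(1-s^{-1/2})\,e^{-\bar\lambda}=(1-o(1))\,S. \tag{9}$$

## B Upper bounds with unknown nuisance parameters

We may assume $z\le U\ell$. If $z$ is larger, run the same algorithm at the smaller allowance $U\ell/k$. It remains feasible, and each bound below then gives risk $O(E)$. All error terms in this appendix are uniform in $q$.

### B.1 Reduction to abstentions and wrong signs

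Put $\omega=z^{-2}$. In a given stratum, let $\mathcal A$ be the event of abstention and $\mathcal W$ the event of a repair with the wrong sign, taking $\operatorname{sign}0=1$. Define
$$\mathcal G=\{|Q-H|+|\hat c-c|\le\omega\max(H,\eta)\}.$$

Since $n/k\to\infty$, chi-square and least-squares moments give $\|Q-H\|_4+\|\hat c-c\|_4\le C\sqrt E$. Markov's inequality and $E=e^{-\ell}/k^2$ then give
$$\Pr(\mathcal G^c)\le Cz^4e^{-2\ell}\Big(\frac{\eta}{\max(H,\eta)}\Big)^4 .$$
Because $z\le U\ell$, it follows that
$$\Pr(\mathcal G^c)=o(\omega),\qquad H\Pr(\mathcal G^c)=o(\omega\eta),\qquad H^2\Pr(\mathcal G^c)=o(E). \tag{10}$$

On $\mathcal G\cap\{Q<\eta/2\}$ we have $H\le2\eta/3$. On $\mathcal G\cap\{Q\ge\eta/2\}$, put $\mu=\operatorname{sign}(h)(\theta-\hat c)$. Using $\Delta\le\sqrt E=o(\omega)$, we have there
$$H\ge\eta/3,\qquad Q=(1+O(\omega))H,\qquad \mu=(1+O(\omega))\sqrt H,\qquad V\le(1+O(\omega))(U+Q). \tag{11}$$
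Given the auxiliary data, $\operatorname{sign}(h)X_j$ is a Gaussian random walk with drift $\mu$ and step variance $V$. From now on, $X_j$ denotes this oriented walk.

**Lemma 7.** Consider a rule of the form in Section 4 that repairs only when $Q\ge\eta/2$. Suppose that
$$\sup_q\frac1d\sum_iH_i\Pr(\mathcal A_i\cap\mathcal G_i)\le(1-\omega)\eta,\qquad \nu:=\sup_{q,i}H_i^2\Pr(\mathcal W_i\cap\mathcal G_i)=o(k^{-2}).$$
Then the rule is feasible and $\sqrt\rho\le4\sqrt\nu+C\sqrt E$. If the strata are treated independently, the factor $4$ may be replaced by $(4+o(1))/\sqrt d$.

*Proof.* Replacing $b$ and $\hat c$ by $c$, and $Q$ by $H$, in the formula for $a$ changes it by at most $|b-c|+|\hat c-c|+|Q-H|^{1/2}$. This quantity has $L^2$ norm $O(E^{1/4})=o(\omega\sqrt\eta)$. Thus
$$\|a-\theta\|_2\le\{H\Pr(\mathcal A)+4H\Pr(\mathcal W)\}^{1/2}+o(\omega\sqrt\eta).$$
By (11), $H\Pr(\mathcal W\cap\mathcal G)\le3\nu/\eta=o(\omega\eta)$. Feasibility follows from (10) and Minkowski's inequality across strata.

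The assessment error in a stratum is $(a-b)^2-G_i=2(a-b)(a-\theta)$. It vanishes on abstention. On a repair, all factors are bounded, and the error equals
$$2(Q\mp\sqrt{QH})+O(|\hat c-c|+|b-c|),$$
with the plus sign on $\mathcal W$. Both $|Q-\sqrt{QH}|$ and $|\sqrt{QH}-H|$ are at most $|Q-H|$. The absolute error is therefore at most
$$4H\mathbf 1_{\mathcal W}+C(|Q-H|+|\hat c-c|+|b-c|).$$
Together with (10), this gives
$$\|g-G\|_2\le\Big\|\frac4d\sum_iH_i\mathbf 1_{\mathcal W_i\cap\mathcal G_i}\Big\|_2+C\sqrt E .$$
The first norm is at most $4\sqrt\nu$. Under independence its square is at most $16\nu\{1/d+\max_i\Pr(\mathcal W_i\cap\mathcal G_i)\}$, and the maximum is at most $9\nu/\eta^2=o(1)$. $\square$

We also record two properties of the boundary $\beta=\beta(Q)$. Suppose that $t\to\infty$ and $t\le8z/U$, so that $t\omega\to0$. On the event where (11) holds, $2\mu\beta/V\ge(1-O(\omega))\,t(Q)$. Using also $\log(Q/2\eta)\le Q/(2\eta)$, we obtain
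$$e^{-2\mu\beta/V}\le(1+o(1))\,e^{-t}\Big(\frac{2\eta}Q\Big)^{3-C\omega},\qquad \frac\beta\mu\le\frac{Ut+1}{2H}+C_3\Big(z+\frac1\eta\Big). \tag{12}$$
Here $C_3$ depends only on the model bounds.

### B.2 Triage under a hard budget

In Algorithm 3, the dropped strata contribute at most $(1-\epsilon)\eta+C\sqrt E=(1-\epsilon+o(1))\eta$ to the first sum in Lemma 7.

Condition on all auxiliary data, and suppose that $j-1<d$ strata are dropped. The $j$ smallest estimates sum to more than $(1-\epsilon)d\eta$. Every remaining stratum therefore has
$$Q>\frac{(1-\epsilon)d\eta}j\ge\frac\eta2,\qquad T=\Big\lfloor\frac{dk}{d+1-j}\Big\rfloor\ge k .$$
On its event $\mathcal G$, the Gaussian tail bound and (11) give the conditional bounds
$$\Pr(\mathcal A)\le\exp\Big\{-\frac{\epsilon^2TH}{8V_*}\Big\},\qquad \Pr(\mathcal W)\le\exp\Big\{-\frac{2(1-\epsilon)^2TQ}{U+Q}\Big\}.$$

The first bound gives $H\Pr(\mathcal A)\le C_\epsilon/k=o(\eta)$. In the second, a fraction $\epsilon$ of the exponent absorbs $H^2$ at a cost of $C_\epsilon k^{-2}$. The remaining fraction increases with $Q$, and $j(d+1-j)\le J_d$. Lemma 7 therefore gives feasibility and
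$$\rho\le CE+C_\epsilon k^{-2}\exp\Big\{-\big((1-\epsilon)^4-o(1)\big)\frac{2d^2z}{J_dU}\Big\}. \tag{13}$$

For a deterministic design, collect $k$ diagnostics in every stratum and apply the $d=1$ rule to each separately. The same argument gives (13) with $2d^2/J_d$ replaced by $2$.

### B.3 Uniform counts

**The coupling.** Let $N$ be uniform on $\{0,\dots,2K\}$. The pair $(N,2K-N)$ has uniform marginals and sum $2K$. For a triple, take $N$, then $N'=(N+K)\bmod(2K+1)$, and then $3K-N-N'$. The third coordinate runs through the even values in $\{0,\dots,2K\}$ for $N\le K$, and through the odd values for $N>K$. It is therefore uniform too.

Every $d\ge2$ is a sum of twos and threes. So Algorithm 1 meets the hard budget for $d\ge2$, and it meets the mean budget for all $d$. Note that $T_0=o(k)$.

**Lemma 8.** Let $X_s$ be a Brownian motion with drift $\mu>0$ and variance $V$ per unit time. For $\beta>0$ and a positive even integer $T_0$,
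$$\sum_{j\ge T_0}\Pr(X_j<\beta)\le\Big(\frac\beta\mu-\frac{T_0}4\Big)_++\frac{8V}{\mu^2},\qquad \sum_{j\ge1}\Pr(X_j\le-\beta)\le\frac{Ve^{-2\mu\beta/V}}{2\mu^2\,\Phi(-\mu/\sqrt V)}.$$

*Proof.* Solving a quadratic in $\sqrt s$ gives $\Pr(X_s<\beta)=\Pr(s<\Theta)$, where
$$\Theta=\frac{(\sqrt{VZ^2+4\mu\beta}-\sqrt VZ)^2}{4\mu^2},\qquad \mathbb E\Theta=\frac\beta\mu+\frac V{2\mu^2}.$$
Hence $\sum_{j\ge1}\Pr(X_j<\beta)\le\mathbb E\Theta$. If $\beta/\mu\ge T_0/2$, each omitted term with $j\le T_0/2$ is at least $1/2$, which proves the first bound. Otherwise $\Pr(X_j<\beta)\le e^{-\mu^2j/(8V)}$ for $j\ge T_0$, and these terms sum to at most $8V/\mu^2$.

The motion reaches $-\beta$ with probability $e^{-2\mu\beta/V}$. It then spends expected time $V/(2\mu^2)$ below that level, by the formula for $\mathbb E\Theta$ at $\beta=0$. For $s\in[j,j+1]$,
$$\Pr(X_s\le-\beta)\ge\Pr(X_j\le-\beta)\,\Phi(-\mu/\sqrt V).$$
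Integrating over $s$ proves the second bound. $\square$

Take $C_1=2C_3$ and $C_2=(18V_*+5)/U$, and condition on auxiliary data in $\mathcal G$. If $Q<\eta/2$, the abstention loss is $H\le2\eta/3$. Otherwise, each value of $T$ has probability at most $1/(2K)$, so Lemma 8 and (12) give
$$H\Pr(\mathcal A)\le\frac{(Ut+1)/2+9V_*}{2K}=\eta-\frac1K\le(1-\omega)\eta .$$
Since $\mu/\sqrt V$ is bounded, they also give
$$H^2\Pr(\mathcal W)\le\frac{CH}k\,e^{-t}\Big(\frac\eta Q\Big)^2\le\frac{C'\eta}k\,e^{-t}.$$
Here $t=4z/U-O(1+z\eta)$. Lemma 7 yields feasibility and
$$\rho\lesssim E+k^{-2}z\,e^{-4z/U+Cz\eta}. \tag{14}$$

### B.4 Random start and sequential stop

Condition on auxiliary data in $\mathcal G$.

**Abstention.** Failure to start contributes $H\min\{1,\eta_0/Q\}\le(1+O(\omega))\eta_0$. If sampling starts, then $Q>\eta_0$, and (12) gives $\beta/\mu\le(4+o(1))k\le4.5k$. The chance of abstaining at the cap is therefore at most
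$$\Pr(X_{5k}<\beta)\le e^{-\mu^2k/(40V)}.$$
Since $H\ge\eta/3$, multiplying this bound by $H$ gives $o(\omega\eta)$. The total is at most $\eta(1-z^{-3/2}+O(\omega))\le(1-\omega)\eta$.

**Wrong signs.** The walk ever reaches $(-\infty,-\beta]$ with probability at most $e^{-2\mu\beta/V}$. Put $u=Q/\eta$. By (11) and (12),
$$\nu\le(1+o(1))\,\eta^2e^{-t}\sup_{u\ge1/2}u\Big(u-\frac{\eta_0}\eta\Big)\Big(\frac2u\Big)^{3-C\omega}.$$
The function inside the supremum converges uniformly to $8(u-1)/u^2$, whose maximum is $2$. Hence $\nu\le(2+o(1))\eta^2e^{-t}$. Lemma 7 gives feasibility and
$$\sqrt\rho\le(1+o(1))\sqrt{e^\epsilon S}+C\sqrt E. \tag{15}$$

**Budget.** Once sampling starts, $T$ is at most the first passage time of the walk above $\beta$. A normal variable has decreasing mean excess, so the expected overshoot is at most $\mathbb E[X_1\mid X_1\ge0]\le\mu+\sqrt V$. Wald's identity bounds the expected passage time by $(\beta+C)/\mu$. For $Q>\eta_0$, the conditional mean of $T$ is thus at most
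$$(1+O(\omega))f(Q)\,t(Q)+C\eta^{-1/2},\qquad f(Q)=\frac{p(Q)(U+Q)}{2Q}.$$
Completing the square in $1/Q$ gives
$$f(Q)=f_*\Big\{1-\Big(\frac{2U\eta_0/Q-U+\eta_0}{U+\eta_0}\Big)^2\Big\},\qquad f_*=\frac{(U+\eta_0)^2}{8U\eta_0}\asymp\frac1\eta .$$

We claim that $f(Q)\,t(Q)\le f_*(t+\epsilon/2)$. This is immediate for $Q\le2e^{\epsilon/6}\eta$. For larger $Q$, the last display gives $f(Q)\le(1-c_\epsilon)f_*$ for some $c_\epsilon>0$. Also $3f(Q)\log(Q/2\eta)\le C/\eta\le C'f_*$. The claim follows because $t\to\infty$.

By (10), the event $\mathcal G^c$ adds at most $5k\Pr(\mathcal G^c)=o(f_*)$ to the mean count. Altogether,
$$\mathbb ET\le f_*\{\lambda-\epsilon/2+o(1)\}\le k,$$
since $k/f_*=\lambda-O(z^{-1/2})$.

### B.5 Proofs of the theorems

For Theorem 3, combine Lemma 4, (9) and (15). When $E=o(S)$, let $k\to\infty$ and then $\epsilon\downarrow0$ to obtain $\mathcal R/S\to1$.

For Theorem 2(a), if $z\le U\ell$ then the hypothesis gives $z\eta=O(1)$, so Lemma 4, (7) and (14) match. If $z>U\ell$, both sides have order $E$. Part (b) was proved in Appendix A.3.

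For Theorem 1, take $\gamma$ from the table. Lemma 4, Appendix A.3, (9) and (13)–(15) show that for every fixed $\varepsilon>0$ and all large $k$,
$$\max\{C^{-1}e^{-\ell},\,e^{-(\gamma+\varepsilon)z/U}\}\le k^2\mathcal R\le C_\varepsilon\big\{e^{-\ell}+e^{-(\gamma-\varepsilon)z/U}\big\}.$$
Take logarithms, divide by $\min\{\ell,\gamma z/U\}$, let $k\to\infty$, and then let $\varepsilon\downarrow0$. $\square$
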